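# Sampled Phase Projections: Near-Optimal Sketches for Any Coordinate-wise Sum Under an Additive Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polylogarithmic factors, the sketch size needed to estimate $\sum_i g(u_i,v_i)$ within a given additive error, for rows known to satisfy $\sum_i w(u_i,v_i)\le 1$. The two rows are sketched separately, with shared randomness. The statistic $g$ is any real function on a finite alphabet. The constraint $w$ is any nonnegative function with $w(0,0)=0$, so it can express sparsity, norm bounds, closeness, or forbidden pairs of values.

The answer is an explicit supremum over closed walks in a graph on the alphabet. It is attained by *Sampled Phase Projections (SPP)*, which applies coordinated sampling and random projections to angle-valued features. The lower bound holds for all sketches, linear or not. The two bounds also differ by a constant factor in the error and a factor of two in the constraint.

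## 1 Introduction

The best way to sketch a statistic depends on what is known about the data. Li, Church and Hastie [13] showed this by comparing *Conditional Random Sampling (CRS)* with random projections. For inner products of rows with $f$ non-zeros, $k$ samples give variance about $\frac fk\sum_i u_i^2v_i^2$, while $k$ projections give about $\frac1k\|u\|^2\|v\|^2$. Marginal information helps both methods, and neither dominates. This paper answers the question behind that comparison: *given a statistic and a constraint on the data, how small can any sketch be?*

Let $u,v$ be rows of length $D$ over an alphabet of $q$ letters, one of which is $0$. A *cell* is a pair of letters. Let $g$ be a function on cells with $|g|\le M$, and let $w$ take values in $[0,\infty]$, with $w(0,0)=0$. Put

$$G=\sum_{i=1}^D g(u_i,v_i),\qquad W=\sum_{i=1}^D w(u_i,v_i).$$

A *$k$-bit sketch* ($k\ge1$) maps each row separately to $k$ bits. The estimator sees only the two sketches and the shared randomness. The sketch has *error $\varepsilon$ on $W\le1$* if, for each such pair of rows, the estimate is within $\varepsilon$ of $G$ with probability at least $2/3$.

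Form a bipartite graph on two copies of the alphabet. Each cell $x=(a,b)$ with $w(x)\le1$ is an edge of length

$$\ell(x)=\sqrt{w(x)+1/D}.$$

The *gain* $g(P)$ of a walk $P$ adds $g(x)$ for each left-to-right step and subtracts $g(x)$ for each right-to-left step.

A *frame* consists of two edges $x=(a,b)$ and $x'=(a',b')$, a walk $Q$ from $b$ to $b'$, and a walk $P$ from $a'$ to $a$. Either walk may be empty. Its gain, width and length are

$$H=g(x)+g(Q)-g(x')+g(P),\qquad r=\ell(P)+\ell(Q),\qquad \ell=r+\ell(x)+\ell(x').$$

Define

$$K(\varepsilon)=\max\left\{1,\ \sup_{\text{frames with }|H|>\varepsilon\ell^2}\ \frac1{r^2}\min\left(1,\frac{H^2}{\varepsilon^2\ell^2}\right)\right\}.\tag{1}$$

A frame with $H\ne0$ has $r^2\ge1/D$, so $K(\varepsilon)\le D$.

Throughout, $0<\varepsilon\le M$ and $L=\lceil C_0\ln(2qDM/\varepsilon)\rceil$, where $C_0$ is a large absolute constant. The constants hidden in $\lesssim$ and $O(\cdot)$ are absolute and do not depend on $C_0$.

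**Theorem 1.** *For all $g,w,D,\varepsilon$ as above:*

*(a) SPP has error $O(\varepsilon)$ on $W\le1$ and uses $O(K(\varepsilon)L^{27})$ bits.*

*(b) Every sketch with error $\varepsilon/10$ on $W\le2$ uses $\gtrsim K(\varepsilon)/L^6$ bits.*

For small alphabets, a single sketch can therefore replace all special-purpose ones.

**Corollary 1.** *Fix $q,D,k$ and an upper bound on $M/\varepsilon$, and define $L$ from that bound. There is one sketch of $qkL^{O(1)}$ bits, independent of $g,w,\varepsilon$, with the following property. Whenever some $k$-bit sketch has error $\varepsilon/10$ on $W\le2$, this sketch has an estimator with error $O(\varepsilon)$ on $W\le1$.*

Guha and Indyk asked in 2006 which distances can be sketched (see [2]). Published answers include impossibility results for divergences [9], a zero-one streaming law for nearly all sums $\sum_i g(|u_i-v_i|)$ [5], and a characterization of norms with constant-size sketches [2]. Bounds that exploit constraints on the data have been proved one statistic at a time, for example for join sizes [1], set intersections [15] and inner products [8]. We know of no earlier characterization covering signed statistics, arbitrary additive constraints and all accuracies.

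This generality needs two further ideas. First, margins can sometimes be removed from $g$ only locally on the alphabet, and SPP joins these local margins together as angles. Second, the usual lower bounds give one whole row to the estimator, which can make a constrained problem far easier (Section 6.2). Section 4 proves a variance bound that uses the compression of both rows.

## 2 The Procedures of SPP

SPP uses the nested samples of Indyk and Woodruff [10], the recursive estimator of Braverman and Ostrovsky [6], and the buckets of CountSketch [7]. Angle-valued counters also appear in the linear sketches of Wang [19] and Pettie and Wang [16].

Fix $K$ with $K(\varepsilon)\le K\le D$. Let $d$ be the shortest-path distance in the graph. For an angle, $\|\cdot\|$ is the distance to the nearest multiple of $2\pi$. The next lemma, proved in Section 3.1, supplies the features.

**Lemma 1.** *Let $t\ge1$, $\sigma=10\varepsilon/\sqrt t$, $0<\rho\le1/(5\sqrt{Kt})$ and $0\le\lambda\le1/(\sigma\rho)$. There is a random map $\vartheta$ from vertices to angles, called a phase map of radius $\rho$ and frequency $\lambda$, such that:*

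*(a) For every walk $P$ from $z$ to $z'$,*
$$\mathbb E\|\vartheta(z)-\vartheta(z')-\lambda g(P)\|^2\lesssim L^3\ell(P)^2/\rho^2.$$

*(b) If two vertex sets are more than $2\rho$ apart, adding a constant to $\vartheta$ on one of them leaves the law of $\vartheta$ on their union unchanged.*

For a cell $x=(a,b)$, write $\vartheta(x)=\vartheta(a)-\vartheta(b)$. Also write $x_i=(u_i,v_i)$ and $\ell_i=\ell(x_i)$.

### 2.1 The Sampling/Sketching Procedure

Let $J=\lceil\log_2(100D)\rceil$ and $S_0=\{1,\dots,D\}$. The set $S_{j+1}$ keeps each element of $S_j$ independently with probability $1/2$. For $i\in S_j$, put $s_{ji}=+1$ if $i$ is dropped and $s_{ji}=-1$ if it is kept. When $S_{J+1}$ is empty,

$$G=\sum_{j=0}^J2^j\sum_{i\in S_j}s_{ji}\,g(x_i).\tag2$$

Level $j$ uses the parameters

$$t=L^{12}2^j,\quad \sigma=\frac{10\varepsilon}{\sqrt t},\quad \rho=\frac1{5\sqrt{Kt}},\quad \rho'=\frac\rho{L^3},\quad B=\lceil25KL^{23}\rceil.$$

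A *table* is specified by a random hash of $S_j$ into $B$ buckets, a sign for each column, and a phase map. For each bucket, a row stores the signed sum of the angles of its letters, modulo $2\pi$. Subtracting the two rows' counters gives the *reading* of the bucket, which is $\sum\pm\vartheta(x_i)$.

Each level has two kinds of tables.

- There are $L$ *locating tables*. Each has its own hash, its own random signs, and its own phase map of radius $\rho'$ and frequency $0$.
- The *summing tables* share one hash and use the signs $s_{ji}$. For each frequency $\lambda_h=2^{-h}/(\sigma\rho)$, $0\le h\le L$, there are $L$ tables with independent phase maps of radius $\rho$.

The values of each phase map are rounded to multiples of $2\pi/(LD)^2$. This changes every comparison below by less than $1/100$.

### 2.2 The Estimation Procedure

First, the estimator chooses a proxy $\hat x_i$ for each $i\in S_j$. It multiplies the reading of the bucket containing $i$ by the sign of $i$. An edge $x$ is *accepted* if the result is within $1/2$ of $\vartheta(x)$ in more than half of the locating tables. The proxy is a shortest accepted edge, or $(0,0)$ if there is none.

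Next, for each bucket of the summing tables, it subtracts $\sum s_{ji}\vartheta(\hat x_i)$ from every reading. Call a number $y$ with $|y|\le1/\lambda_L$ *consistent* if, for every $h$, more than half of the corrected readings at frequency $\lambda_h$ are within $1/10$ of $\lambda_hy$. Let $\hat Y$ be the midpoint of the smallest and largest consistent numbers, or $0$ if there are none. The estimate is

$$\hat G=\sum_{j=0}^J2^j\Big(\sum_{i\in S_j}s_{ji}\,g(\hat x_i)+\sum_{\text{buckets}}\hat Y\Big),$$

where $\hat x_i$ and $\hat Y$ are those of level $j$.

### 2.3 The Storage Cost

There are at most $L$ levels, $O(L^2)$ tables per level, and $B$ counters of $O(L)$ bits per table. The total is $O(KL^{27})$ bits. We have not tried to reduce the exponent.

## 3 The Theoretical Variance Analysis of SPP

We use (1) only through the following consequence. For $t\ge1$,

$$\text{every frame with } r^2<\frac1{Kt}\text{ has }\ |H|\le\varepsilon\Big(\frac\ell{\sqrt t}+\ell^2\Big).\tag3$$

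A closed walk can be read as a frame by taking any left-to-right step as $x$ and the next step as $x'$.

### 3.1 Constructing the Phase Maps

*Proof of Lemma 1.* By (3), a closed walk of length $\ell\le4\rho$ has gain at most $2\varepsilon\ell/\sqrt t$ in absolute value.

Fix a vertex $c$, and consider the subgraph formed by the vertices within distance $\rho$ of $c$ and the edges of length at most $\rho$. A closed walk there of length $\ell>4\rho$ can be cut into at most $1.25\,\ell/\rho$ pieces of length at most $2\rho$. Join the cut points to $c$ by shortest paths. This writes its gain as a sum of gains of closed walks of length at most $4\rho$. Hence every closed walk in the subgraph has gain at most $\sigma\ell$ in absolute value.

Let $\theta_c(z)$ be the minimum of $g(P)+\sigma\ell(P)$ over walks $P$ from $z$ to $c$ in the subgraph. The minimum exists because there are no negative cycles. Every step $z\to z'$ of length $\ell$ in the subgraph satisfies

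$$|\theta_c(z)-\theta_c(z')-g(z\to z')|\le\sigma\ell.\tag4$$

Thus $\theta_c$ is a local margin for $g$. We join these margins using a soft partition, a device familiar from Lipschitz extension [12]. Put

$$\phi_z(c)=\max\{0,\ e^{L(1-d(z,c)/\rho)}-1\},\qquad \Psi_z(c)=\phi_z(c)\,e^{\mathrm i\lambda\theta_c(z)},$$

with $\Psi_z(c)=0$ when $\phi_z(c)=0$. Define $\vartheta(z)=\arg\sum_c\gamma_c\Psi_z(c)$, where the $\gamma_c$ are independent standard complex Gaussians.

Two sets more than $2\rho$ apart use disjoint Gaussians. Rotating the Gaussians of one set proves (b).

By Minkowski's inequality, it suffices to prove (a) for one step $z\to z'$, of length $\ell$ and gain $g$. Let $\eta=5L\ell/\rho$. The claim is trivial if $\eta>1$.

Otherwise, each coordinate of $\phi_z+1$ changes by a factor of at most $1+2L\ell/\rho$ across the step. Also $\|\phi_z+1\|_2\le2\|\phi_z\|_2$, because $\phi_z(z)\ge\sqrt{2q}$. Together with (4), this gives

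$$\|e^{\mathrm i\lambda g}\Psi_{z'}-\Psi_z\|_2\le(4L\ell/\rho+\lambda\sigma\ell)\|\Psi_z\|_2\le\eta\|\Psi_z\|_2.$$

Therefore $\vartheta(z')+\lambda g-\vartheta(z)=\arg(1+c_1+c_2X'/X)$, where $|c_1|^2+|c_2|^2\le\eta^2$ and $X,X'$ are independent standard complex Gaussians.

The variable $T=1+|X'/X|^2$ satisfies $\Pr(T>s)=1/s$ for $s\ge1$. Since $|\arg(1+y)|\le\pi\min(1,|y|)$, the second moment is at most

$$\pi^2\,\mathbb E\min(1,\eta^2T)=\pi^2\eta^2(1+\ln\eta^{-2}).$$

Finally $\eta^2\ge1/D$, which proves (a). ∎

### 3.2 Locating the Columns

Assume $W\le1$, so that $\sum_i\ell_i^2\le2$. With probability at least $0.97$, all of the following hold:

- $S_{J+1}$ is empty.
- $\sum_{i\in S_j}\ell_i^2\le L2^{-j}$ for every $j$.
- $2^j\ell_i^2\le200$ for every $j$ and every $i\in S_j$.

The second claim is Markov's inequality. The third fails with probability at most $\sum_i\ell_i^2/200$.

Fix a level and a set $S_j$ satisfying the second claim. In a locating table, the other columns in the bucket of $i$ contribute noise with second moment

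$$\lesssim \frac{L^3\cdot L2^{-j}}{\rho'^2B}\le\frac1L.$$

So the noise is at most $0.4$ with probability at least $0.99$, and the true cell then passes the test.

Let $x_i=(a,b)$, and consider any edge $x=(\hat a,\hat b)$. Give $a,\hat b$ the sign $+$ and $\hat a,b$ the sign $-$. Join any two of these four points that are within $2\rho'$ of each other. If some component has non-zero total sign, Lemma 1(b) shows that $\vartheta(x_i)-\vartheta(x)$ is uniform. In that case $x$ passes with probability at most $0.01+1/\pi<1/3$.

Apply Chernoff bounds and a union bound. Except with probability $e^{-\Omega(L)}$, every proxy $\hat x_i=(\hat a,\hat b)$ satisfies $\ell(\hat x_i)\le\ell_i$ and one of

$$d(a,\hat a),\,d(b,\hat b)\le6\rho'\qquad\text{or}\qquad d(a,b),\,d(\hat a,\hat b)\le6\rho'.\tag5$$

### 3.3 Summing the Buckets

Define a residual $H_i$ for each column as follows.

- If $\ell_i\le\rho'$, put $H_i=0$.
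- Otherwise, in the first case of (5), let $H_i$ be the gain of the frame formed by $x_i$, $\hat x_i$ and two shortest paths.
- In the remaining case, close each of $x_i$ and $\hat x_i$ by a shortest path, and let $H_i$ be the first gain minus the second.

These frames have width at most $12\rho'$ and length at most $14\ell_i$. By (3),

$$|H_i|\lesssim\varepsilon\,(\ell_i/\sqrt t+\ell_i^2).\tag6$$

For a summing table of frequency $\lambda$, let $e_i\in(-\pi,\pi]$ represent the angle

$$\vartheta(x_i)-\vartheta(\hat x_i)-\lambda\big(g(x_i)-g(\hat x_i)-H_i\big).$$

Apply Lemma 1(a) to the two edges if $\ell_i\le\rho'$, and to the two shortest paths otherwise. This gives $\mathbb Ee_i^2\lesssim L^3\min(\ell_i,\rho')^2/\rho^2$.

The sum of $\min(\ell_i,\rho')^2$ over a bucket has mean at most $\rho'^2$. Except with probability $e^{-\Omega(L)}$, it is at most $L\rho'^2$ in every bucket. Then $\mathbb E\sum_{\text{bucket}}e_i^2\lesssim L^{-2}$.

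By Markov's inequality and Chernoff bounds, more than half of the tables at each frequency have $\sum_{\text{bucket}}e_i^2\lesssim L^{-2}$. The signs $s_{ji}$ are independent of all the $e_i$. Hoeffding's inequality therefore gives $|\sum_{\text{bucket}}s_{ji}e_i|\le1/20$ in those tables. These statements hold for all buckets and frequencies, except with probability $e^{-\Omega(L)}$.

It follows that

$$Y=\sum_{i\in\text{bucket}}s_{ji}\big(g(x_i)-g(\hat x_i)-H_i\big)$$

is consistent, since $|Y|\lesssim DM$ is far below $1/\lambda_L$.

Any consistent $y$ has $\|\lambda_h(y-Y)\|\le1/5$ for all $h$, and also $|\lambda_L(y-Y)|\le2<\pi$. Induction from $h=L$ down to $h=0$ gives $|\lambda_h(y-Y)|\le1/5$. Hence $|\hat Y-Y|\le\sigma\rho$.

### 3.4 The Total Error

By (2),

$$G-\hat G=\sum_j2^j\Big(\sum_{i\in S_j}s_{ji}H_i+\sum_{\text{buckets}}(Y-\hat Y)\Big).$$

We truncate this sum in three ways:

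- Delete any level at which the conclusion of Section 3.2 about the proxies fails.
- Delete $H_i$ when $2^j\ell_i^2>200$.
- Delete $Y-\hat Y$ when it exceeds $\sigma\rho$ in absolute value.

With probability at least $0.9$, nothing is deleted.

Given $S_j$ and the randomness of the tables other than the signs $s_{ji}$, each remaining bucket error is an odd function of the signs in that bucket. These errors are therefore independent with mean zero, and the contributions of the levels are martingale differences.

Using (6) and $B\rho^2\le2L^{11}2^{-j}$, the truncated sum has second moment

$$\lesssim\varepsilon^2\sum_i\sum_j\Big(\frac{\ell_i^2}{L^{12}}+2^j\ell_i^4\,\mathbf 1[2^j\ell_i^2\le200]\Big)+\sum_j4^jB\sigma^2\rho^2\lesssim\varepsilon^2.$$

Chebyshev's inequality proves Theorem 1(a). ∎

## 4 A Variance Lower Bound for Arbitrary Sketches

We now study random data supported on a single frame. Fix integers $p,p'\ge0$, not both zero. Fix positive numbers $n_e$ for $e\in\{\frac12,\frac32,\dots,p-\frac12\}$, and similarly $n'_e$ for $p'$. Let $n$ satisfy

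$$\sum_e1/n_e+\sum_e1/n'_e\le1/n.$$

Two players, Alice and Bob, receive labels in $N$ independent blocks. Each block is of one of the following kinds, whose probabilities are assumed to sum to one.

- With probability $n_e/N$, Alice receives $e-\frac12$ or $e+\frac12$ by a fair coin, and Bob receives a special label $\langle e\rangle$.
- With probability $n'_e/N$, the same happens with the players exchanged.
- With probability $m/N$, the block is *shared*. It has a fair sign $y_i$, and the labels are $(p,p')$ if $y_i=+1$ and $(0,0)$ if $y_i=-1$.
- Otherwise, both labels are blank.

**Theorem 2.** *Suppose each player sends a function of his or her labels, of at most $k\le n/10^4$ bits.*

*(a) Let $m=0$, and overwrite one uniformly random block by a shared block. Its sign cannot be guessed from the messages with probability above $0.54$.*

*(b) Let $2\le m\le n$, and let $S$ count the shared blocks of sign $+1$. Every estimator $\hat S$ based on the messages has $\mathbb E(S-\hat S)^2\gtrsim m/\ln^2m$.*

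As in the Cramér–Rao bound, we construct a score that is correlated with $S$ but uncorrelated with every estimator. We bound its second moment first on nearby distributions, and then extrapolate to the true one.

### 4.1 The Score and Its First Moment

We describe Alice's side. Bob's is symmetric. Information is measured in nats.

For the analysis only, reveal each of Alice's coins in blocks of the first kind independently with probability $\alpha$. Her *state* $\omega_i$ is the half-integer $e$ if block $i$ has such a coin and it stays hidden. Otherwise her state is her label. Given both players' states, their messages are independent.

Let $\mu$ be her message, and let $X_i$ be her label in block $i$. For fixed states of the other blocks, define

$$I^i_e=I(X_i;\mu\mid\omega_i=e),\qquad I^{ij}_{ee'}=I(X_i;X_j\mid\mu,\ \omega_i=e,\ \omega_j=e').$$

We choose $\alpha$ by the pinning argument of [14, 17]. The conditional entropy of $\mu$ given $\omega$ is a polynomial $\mathcal H(\alpha)$ with values in $[0,k]$. Differentiating with respect to the reveal probabilities gives

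$$-\mathcal H'=\sum_{i,e}\frac{n_e}N\,\mathbb EI^i_e\ge0,\qquad -\mathcal H''=\sum_{i\ne j}\sum_{e,e'}\frac{n_en_{e'}}{N^2}\,\mathbb EI^{ij}_{ee'}\ge0.$$

Concavity gives $-\mathcal H'\le2k$ on $[0,\frac12]$. We can therefore fix $\alpha\in[\frac14,\frac12]$ with

$$-\mathcal H'(\alpha)\le2k,\qquad-\mathcal H''(\alpha)\le8k.\tag7$$

Write $f_\mu(\omega)=\Pr(\mu\mid\omega)$, and let $\omega^{i\leftarrow s}$ be $\omega$ with state $i$ replaced by $s$. Put

$$f^i_\mu(\omega)=\min_{s\in\{0,\dots,p\}}f_\mu(\omega^{i\leftarrow s}),\qquad A_i=\frac{f^i_\mu(\omega)}{f_\mu(\omega)}.$$

Note that $f^i_\mu$ does not depend on $\omega_i$. The triangle inequality and Pinsker's inequality give $1-\sum_\mu f^i_\mu\le\sum_e(8I^i_e)^{1/2}$. This is the path argument of [4]. By Cauchy–Schwarz and (7),

$$\operatorname{avg}_i\,\mathbb E\Big(1-\sum_\mu f^i_\mu\Big)\le4\sqrt{k/n}\le0.04.\tag8$$

Under either sign of a shared block $i$, the law of the pair of messages dominates the product of $f^i$ and Bob's analogue. This product has average mass at least $0.92$, which proves part (a).

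For part (b), let $B_i$ be Bob's analogue of $A_i$. Both lie in $[0,1]$ on shared blocks. Define the score

$$Z=\sum_{i\text{ shared}}y_iA_iB_i.$$

The conditional probability of the two messages, multiplied by $A_iB_i$, does not depend on $y_i$. So the $i$th term of $Z$ is uncorrelated with every function of the messages and the other blocks' states. Therefore

$$\mathbb E[(S-\hat S)Z]=\tfrac12\,\mathbb E\sum_{i\text{ shared}}A_iB_i\ge0.46\,m.$$

By Cauchy–Schwarz, it remains to prove

$$\mathbb EZ^2\lesssim m\ln^2m.\tag9$$

### 4.2 Two Lemmas

The first lemma concerns the likelihood as a function of two states. Let $f_{st}\ge0$ for $s,t\in\{0,\dots,p\}$, and extend $f$ to half-integers by averaging in each index. Put

$$h_{st}=\frac{(\min_{s'}f_{s't})(\min_{t'}f_{st'})}{f_{st}}\le f_{st},$$

with $0/0=0$. For half-integers $e,e'$, let $(s,t)$ range over the four corners $(e\pm\frac12,e'\pm\frac12)$, and define

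$$\til f_{st}=\frac{f_{se'}f_{et}}{f_{ee'}},\qquad\delta_{ee'}=\max_{s,t}\Big|\sqrt{f_{st}}-\sqrt{\tilde f_{st}}\Big|,\qquad c_{ee'}=h_{ee'}\,\square\frac f{\tilde f}.$$

Here $\square$ is the alternating sum over four corners, with plus signs on the main diagonal. We set $c_{ee'}=0$ if $h_{ee'}=0$. Let $\delta=\sum_{e,e'}\delta_{ee'}$.

**Lemma 2.** *Any two values of $\sqrt h$ differ by $O(\delta)$. Moreover,*

$$h_{00}-h_{0p}-h_{p0}+h_{pp}=-\sum_{e,e'}c_{ee'}+O(\delta^2).$$

*Proof.* Let $\beta^2=\max h$. Since $\tilde f_{st}\ge h_{ee'}$, whenever $h_{ee'}>0$ we have

$$|f_{st}/\tilde f_{st}-1|\le2\delta_{ee'}/\sqrt{h_{ee'}}+\delta_{ee'}^2/h_{ee'}.\tag{10}$$

Hence $\sum|c_{ee'}|\lesssim\beta\delta+\delta^2$. This proves the lemma when $\beta\lesssim\delta$. Assume from now on that $\eta=\delta/\beta$ is below a small absolute constant.

Let $\zeta=\sqrt f$, and let $h$ be maximal at $(s_0,t_0)$. The rank-one array

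$$\hat\zeta_{st}=\zeta_{st_0}\zeta_{s_0t}/\zeta_{s_0t_0}$$

is at least $\beta$ everywhere. It equals $\zeta$ on row $s_0$ and column $t_0$.

Consider a grid square of side $\frac12$ with half-integer corner $(e,e')$. On this square, $\zeta$ is entrywise within $\delta_{ee'}$ of an array of determinant zero. We claim that $\zeta\ge\beta/2$ everywhere, and that $|\square\ln\zeta|\lesssim\delta_{ee'}/\beta$ on every such square.

Proceed outward from $(s_0,t_0)$. At each step, three corners of a square are already known to be at least $\beta/2$. Let $\zeta^*$ be the value at the outer corner that would make the determinant zero. Sum $\square\ln\zeta$ over the other squares of the rectangle spanned by this corner and $(s_0,t_0)$. The result is $|\ln(\zeta^*/\hat\zeta)|\lesssim\eta$, so $\zeta^*\ge0.9\beta$. Comparison with the nearby array of determinant zero now shows that the outer corner equals $\zeta^*(1+O(\delta_{ee'}/\beta))$. This proves the claim.

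Consequently $f=\hat\zeta^2e^{O(\eta)}$. Since $h$ is constant for a rank-one array, $h=\beta^2e^{O(\eta)}$ everywhere. This gives the first assertion.

On the corners $\{0,p\}^2$, the two minima cancel from $\square\ln h$. Thus

$$\square h=\beta^2\,\square\ln h+O(\delta^2)=-\beta^2\,\square\ln f+O(\delta^2).$$

The quantity $\square\ln f$ is the sum over all $(e,e')$ of $\square\ln(f/\tilde f)$. By (10), each term multiplied by $\beta^2$ equals $c_{ee'}+O(\delta\,\delta_{ee'})$. Summing completes the proof. ∎

The second lemma is a weighted, one-sided form of the cut-norm sampling bound of Rudelson and Vershynin [18]. The proof follows theirs.

**Lemma 3.** *Let $U$ be symmetric, with zero diagonal and $U\succeq-4I$. Let $R$ contain each index $i$ independently with probability $r_i$. For weights $\gamma_i\ge0$, put $a=\sum_i(r_i\gamma_i)^2$ and $a'=\max_ir_i\gamma_i^2$. Then*

$$\mathbb E\sup_{\|b\|_\infty\le1}\Big(-\sum_{i\ne j\in R}\gamma_i\gamma_jb_ib_jU_{ij}\Big)\lesssim a+a'\|U\|_F^2.$$

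*Proof.* Write $U=U'+U''$, where $U''$ is the spectral part with eigenvalues above $4$. Since $U''\succeq0$, it contributes at most $\sum_{i\in R}\gamma_i^2U''_{ii}$. The mean of this is at most $a'\operatorname{tr}U''\le a'\|U\|_F^2$.

The matrix $U'$ has operator norm at most $4$. By averaging over random bipartitions, at the cost of a factor $4$, we may restrict $i$ and $j$ to two disjoint index sets.

For a matrix $T$, let $\|T\|_*=\sup_{\|b\|_\infty\le1}\sum_i|(Tb)_i|$. This norm is unchanged by transposition. Symmetrization and the contraction principle [11] give

$$\mathbb E\|(\mathbf 1_{i\in R}T_{ij})\|_*\le\|(r_iT_{ij})\|_*+2\sum_j\mathbb E\Big|\sum_{i\in R}\pm T_{ij}\Big|,$$

with independent fair signs indexed by $i$. The last expectation is at most $(\sum_ir_iT_{ij}^2)^{1/2}$.

Apply this first to the rows and then to the columns of $(\gamma_i\gamma_jU'_{ij})$. By Cauchy–Schwarz, each application costs at most $2\sqrt{aa'}\|U\|_F$. What remains is $\|(r_i\gamma_ir_j\gamma_jU'_{ij})\|_*\le4a$. ∎

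### 4.3 A Family of Nearby Distributions

Let $\nu$ be $N$ times the joint law of the two states of a block. Write $[s]$ for a point mass, and let $\bar A$ and $\bar B$ be the uniform laws on $\{0,p\}$ and $\{0,p'\}$. Let $\pi_e$ be probabilities proportional to $1/n_e$. Define the signed measure

$$\nu^A=m\Big(\sum_e\pi_e[e]\otimes\bar B-\tfrac12\big([0]\otimes[0]+[p]\otimes[p']\big)+\sum_e\pi_e(\bar A-[e])\otimes[\langle e\rangle]\Big).$$

Put $\nu^A=0$ if $p=0$, and define $\nu^B$ symmetrically. Both measures have zero marginals and total variation at most $4m$. Set

$$\nu_z=\nu+z(\nu^A+\nu^B),\qquad z_0=10^{-3}.$$

For $0\le z\le z_0$, the measure $\nu_z/N$ is a probability law, because $n_e,n'_e\ge m$. Its expected number of shared blocks is between $m/2$ and $m$. Each player's own distribution is unchanged, so (7) still holds. Write $\mathbb E_z$ for integration over independent blocks with this law. For complex $z$, use the same polynomial formula.

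Let $\Gamma^A_{ij}(y_i,y_j)$ be the conditional mean of $A_iA_j$, given the other states, when blocks $i,j$ are shared with signs $y_i,y_j$. Define $\Gamma^B_{ij}$ similarly, and put

$$V(z)=\operatorname{avg}_{i\ne j}\ \mathbb E_z\ \tfrac14\sum_{y_i,y_j}y_iy_j\,\Gamma^A_{ij}\,\Gamma^B_{ij}.$$

Expanding $Z^2$ gives $\mathbb EZ^2\le m+m^2|V(0)|$. The same expansion and $\mathbb E_zZ^2\ge0$ give

$$V(z)\ge-O(1/m)\qquad(0\le z\le z_0).\tag{11}$$

**Lemma 4.** *$|V(z)|\le1$ for all complex $z$ with $|z|\le z_0$.*

*Proof.* Let $\varphi,\psi$ be complex functions of Alice's and Bob's states, with norms taken under the marginals of $\nu$. Put $\mathcal E=\int|\varphi-\psi|^2d\nu$.

Regard $\nu$ as the conductances of a bipartite graph. Alice's states $e-\frac12$, $e$ and $e+\frac12$ are each joined to Bob's state $\langle e\rangle$ with conductance at least $n_e/8$. The same holds with the players exchanged. A shared block joins the two resulting chains with conductance $m/2$.

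Hence any two non-blank states are joined by a path of resistance at most $50/m$. By Cauchy–Schwarz, all values of $\varphi$ and $\psi$ on these states are within $\sqrt{50\mathcal E/m}$ of one constant. Since the marginals of $\nu^A+\nu^B$ vanish, we may subtract that constant and obtain

$$\Big|\int\varphi\bar\psi\,d(\nu^A+\nu^B)\Big|\le400\,\mathcal E.$$

Therefore

$$\operatorname{Re}\int\varphi\bar\psi\,d\nu_z\le\tfrac12(\|\varphi\|^2+\|\psi\|^2)-\tfrac12\mathcal E+400z_0\mathcal E\le\tfrac12(\|\varphi\|^2+\|\psi\|^2).$$

After rotating and rescaling, this says that $\nu_z/N$ defines an operator of norm at most $1$ between the marginal $L^2$ spaces. Its tensor powers also have norm at most $1$, as in the tensorization of maximal correlation [20]. The lemma follows because $0\le\Gamma^A,\Gamma^B\le1$. ∎

**Lemma 5.** *$V(z)\lesssim1/(zm)$ for $0<z\le z_0$.*

*Proof.* Fix $i\ne j$ and the other states. Expand

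$$\Gamma^A_{ij}=\kappa^A_0+\kappa^A_1y_i+\kappa^A_2y_j+\kappa^A_{12}y_iy_j,$$

and expand $\Gamma^B_{ij}$ in the same way. The quantity averaged in $V(z)$ is

$$\kappa^A_{12}\kappa^B_0+\kappa^A_0\kappa^B_{12}+\kappa^A_1\kappa^B_2+\kappa^A_2\kappa^B_1.\tag{12}$$

If $p=0$, then $\Gamma^A=1$ and Alice's non-constant coefficients vanish. We may thus assume $p>0$ when bounding them.

For each message $\mu$, apply Lemma 2 to $f_{st}=f_\mu(\omega^{i\leftarrow s,\,j\leftarrow t})$. Then $\Gamma^A_{ij}=\sum_\mu h$ at the corresponding corner of $\{0,p\}^2$.

Given $\mu$ and hidden states $e,e'$, the labels $(X_i,X_j)$ have law $f/(4f_{ee'})$. The product of its marginals is $\tilde f/(4f_{ee'})$. Squared Hellinger distance is at most relative entropy, so $\sum_\mu\delta_{ee'}^2\le4I^{ij}_{ee'}$.

Put $\Delta_{ij}=\sum_{e,e'}(I^{ij}_{ee'})^{1/2}$ and $C_{ij}=\sum_\mu\sum_{e,e'}c_{ee'}$. Minkowski's inequality gives $\sum_\mu\delta^2\le4\Delta_{ij}^2$. Since $\sum_\mu h\le1$, Lemma 2 yields

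$$|\kappa^A_1|,\,|\kappa^A_2|\lesssim\Delta_{ij},\qquad\kappa^A_{12}=-\tfrac14C_{ij}+O(\Delta_{ij}^2).$$

By Cauchy–Schwarz and (7), $\operatorname{avg}\mathbb E\Delta_{ij}^2\lesssim k/n^2\le1/m$. The same bounds hold for Bob. In view of (12) and symmetry, it suffices to show

$$-\operatorname{avg}_{i\ne j}\mathbb E_z[C_{ij}\kappa^B_0]\lesssim1/(zm).\tag{13}$$

For a block with hidden state $e$ and label $X_i=e\pm\frac12$, define

$$\xi_i=\pm\,2f^i_\mu(\omega)/f_\mu(\omega^{i\leftarrow X_i}).$$

Then $|\xi_i|\le2$ and $\mathbb E[\xi_i\mid\mu,\omega]=0$. Substituting the posterior law of $(X_i,X_j)$ gives

$$c_{ee'}=f_{ee'}\,\mathbb E[\xi_i\xi_j\mid\mu,\omega].$$

For distinct hidden blocks, let $U_{ij}=\mathbb E[\xi_i\xi_j\mid\mu,\omega]$, and put $U_{ii}=0$. This is a covariance matrix with its diagonal removed, so $U\succeq-4I$. Pinsker's inequality and (7) give $\mathbb E\|U\|_F^2\lesssim k$.

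Let $R$ be the set of blocks where Alice's state is hidden and Bob's state is $0$ or $p'$. These blocks come exactly from the first term of $z\nu^A$. Give a block with hidden state $e$ the weight $\gamma_i=1/\pi_e$. Given $(\mu,\omega)$, Alice's hidden labels are independent of Bob's states and message. Therefore

$$\mathbb E_z\sum_{i\ne j\in R}\gamma_i\gamma_jU_{ij}B_iB_j=(1-1/N)(zm)^2\operatorname{avg}_{i\ne j}\mathbb E_z[C_{ij}\kappa^B_0].\tag{14}$$

Given $(\mu,\omega)$, the hidden blocks belong to $R$ independently, with probabilities

$$r_i=\frac{zm\pi_e}{(1-\alpha)n_e}.$$

Thus the parameters of Lemma 3 satisfy $\mathbb Ea\le4z^2m^2/n$ and $a'\le2zm/n$. The supremum in that lemma covers any dependence of the $B_i$ on $R$.

The left side of (14) is therefore at least $-O(z^2m^2/n+zmk/n)$. Since $m,k\le n$, this proves (13). ∎

### 4.4 Extrapolating to the True Distribution

Let $\tilde V$ be the Taylor polynomial of $V$ at $0$ of degree $\lceil\log_2m\rceil$. Lemma 4 and Cauchy's estimates give $|V-\tilde V|\le1/m$ on $[0,z_0/2]$. By (11) and Lemma 5, $|z\tilde V(z)|\lesssim1/m$ on this interval.

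Markov's polynomial inequality states that a polynomial of degree $d$, bounded by $1$ on an interval of length $l$, has derivative at most $2d^2/l$ there. Apply it to $z\tilde V(z)$ at $z=0$. We obtain $|V(0)|\lesssim(\ln^2m)/m$, which proves (9) and Theorem 2. ∎

## 5 The Lower Bound on Sketch Size Using Marginal Information

*Proof of Theorem 1(b).* Suppose a $k$-bit sketch has error $\varepsilon/10$ on $W\le2$. Fix a frame with $|H|>\varepsilon\ell^2$, and put $t_0=\max(1,\varepsilon^2\ell^2/H^2)$. We must show that

$$k\gtrsim\frac1{L^6t_0r^2}.\tag{15}$$

This is trivial if $r\ge1$. Assume $r<1$, so the frame has at most $\sqrt D+2$ steps.

Label the successive left vertices of $P$ by $0,\dots,p$, from $a'$ to $a$. Label the right vertex between $e-\frac12$ and $e+\frac12$ by $\langle e\rangle$, and let $\ell_e$ be the length of this double step. Label $Q$ in the same way, from $b'$ to $b$. Repeated vertices receive distinct labels.

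For an integer $1\le t\le D$, use the model of Section 4 with

$$N=\lfloor D/t\rfloor,\qquad n_e=\frac1{100\,t\,r\,\ell_e},\qquad n=\frac1{100\,t\,r^2},\qquad m\le\frac1{100\,t\,\ell^2},$$

and with $n'_e$ defined like $n_e$. These numbers satisfy the requirements of the model, because every squared length is at least $1/D$.

Each player writes $t$ copies of the letter of each label. Blank blocks and leftover columns are filled with zeros. The unshared blocks contribute at most $1/100$ to $\mathbb EW$, and so do the shared blocks.

The non-blank labels form a cycle, and deleting $x$ from it leaves a path. We can therefore assign a number to each label so that $g$ is the sum of the two endpoint numbers on every edge except $x$. On $x$, the value of $g$ exceeds this sum by $H$. Assigning $g(0,0)$ to Alice's blank label and $0$ to Bob's, we get

$$G=(\text{a margin known to Alice})+(\text{a margin known to Bob})+tHS.$$

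Each player appends this margin, to accuracy $\varepsilon/20$, using $O(L)$ bits. Whenever the sketch succeeds, the estimator then knows $S$ within $\varepsilon/(5t|H|)$. In both cases below, the shared randomness is fixed by averaging before Theorem 2 is applied.

*Case 1: $t_0\ell^2>L^{-5}$.* Take $t=\max(1,\lfloor\ell^{-2}\rfloor)$. Then $t\le L^5t_0$ and $t|H|>\varepsilon/2$.

Set $m=0$ and plant one shared block. It has weight at most $1$, so $W\le2$ with probability at least $0.99$. The estimator recovers its sign with probability above $0.6$. Theorem 2(a) gives $k+O(L)>n/10^4$, which implies (15).

*Case 2: $t_0\ell^2\le L^{-5}$.* Take $t=\lceil L^3t_0\rceil$ and $m=1/(100t\ell^2)$. Then $t\le D$ and $L^2/200\le m\le\min(n,D)$.

Every block has weight at most $2/L^2$, so a Chernoff bound gives $\Pr(W>2)\le e^{-L}$. Take the median of $O(L)$ independent sketches, and clip the estimate of $S$ to $[0,N]$. Its mean squared error is at most

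$$\frac{\varepsilon^2}{t^2H^2}+1\le\frac{100m}{L^3}+1\lesssim\frac m{L^2}.$$

On the other hand, $m/\ln^2m\ge C_0^2m/L^2$. For large $C_0$, Theorem 2(b) therefore forces $O(kL)>n/10^4$. This again implies (15). ∎

*Proof of Corollary 1.* Choose $K=\min(D,CkL^6)$ for a large absolute constant $C$. By Theorem 1(b), $K(\varepsilon)\le K$ for every problem that has a $k$-bit sketch as in the statement.

In each bucket of SPP, store the signed count of each of the $q$ letters in place of the angle sum. The samples, hashes and signs do not depend on $g,w,\varepsilon$. At query time, the estimator draws the phase maps and computes every reading from these counts. ∎

## 6 Theoretical Comparisons With CRS and Random Projections

We evaluate (1) for three kinds of data. Below, $c$ is a small absolute constant.

### 6.1 Boolean (0/1) Data

Suppose each row has at most $f$ ones and the intersection is at most $s$, where $1\le s\le f\le D$. Take

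$$g(a,b)=ab,\qquad w(a,b)=\frac{a+b}{4f}+\frac{ab}{2s}.$$

Every frame has $|H|\le\sqrt{2s}\,\ell$, and $H\ne0$ forces $r^2\ge1/(4f)$. The four-cycle with $x=(1,1)$ and $x'=(0,1)$ has $H=1$, $r^2\lesssim1/f$ and $\ell^2\lesssim1/s$. Hence, for $\varepsilon\le cs$,

$$K(\varepsilon)=\Theta\big(f\min(1,s/\varepsilon^2)\big).$$

This matches the CRS variance $fs/k$. It recovers, up to logarithmic factors, the optimality of coordinated sampling shown by Pagh, Stöckel and Woodruff [15].

### 6.2 Overlapping Data

Suppose two tables together cover a list of at most $D$ records, each with value $\pm1$. At most $s$ records occur in both tables, where $1\le s\le D$, and the two copies agree. We want the sum of the duplicated values.

Write $*$ for a missing record. The cells $(\pm,*)$, $(*,\pm)$ and $(0,0)$ have $w=g=0$. The cells $(+,+)$ and $(-,-)$ have $w=1/s$ and $g=\pm1$. All other cells have $w=\infty$.

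Every frame has $|H|\le\sqrt s\,\ell$. The frame through $(+,+)$ and $(-,-)$ has $H=2$, $r=4/\sqrt D$ and $\ell^2\lesssim1/s$. Hence, for $\varepsilon\le cs$,

$$K(\varepsilon)=\Theta\big(D\min(1,s/\varepsilon^2)\big).$$

So plain coordinated sampling is nearly optimal, and error $c\sqrt s/10$ on $W\le2$ requires nearly $D$ bits.

In contrast, an estimator that knows either row needs only $O(s\log D)$ bits about the other. The vector $\mathbf 1[u_i=\pm]-\mathbf 1[v_i=*]$ is supported exactly on the duplicates, so sparse recovery finds them. Gaps between these two models for promise problems go back to [3]. Here the gap shows why Theorem 1 cannot follow from lower bounds that give away one row.

### 6.3 Nearly Identical Data

Let the alphabet be a finite set of complex numbers. Take $w(a,b)=|a-b|^2$ and $g(a,b)=\operatorname{Im}(\bar ab)$.

The gain of a frame is twice the signed area of its polygon. Placing the origin at $a$ gives $|H|\le2\ell r$, so $K(\varepsilon)\le\max(1,4/\varepsilon^2)$.

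Thus, for $\|u-v\|_2\le1$ and $\varepsilon\le1$, SPP estimates the imaginary part of the inner product within $O(\varepsilon)$ using $\varepsilon^{-2}L^{O(1)}$ bits. The magnitudes of the rows enter only through $L$. By comparison, the variances of the CRS and random projection estimators quoted in Section 1 can grow polynomially with these magnitudes.

## 7 Conclusion

For any coordinate-wise sum of two rows over a finite alphabet, under an additive constraint that leaves zero columns free, formula (1) gives the optimal sketch size up to the factors in Theorem 1. Coordinated sampling, random projections and marginal information together suffice, provided the margins are taken locally and stored as angles.

The result is theoretical, and its logarithmic factors are too large for direct use. It does not cover statistics of three or more rows, or non-additive functions of the joint histogram.
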